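# Dueling on Rough Ground: A Sharp Hölder Threshold and Minimax Regret for Non-Convex Optimization with Adversarial Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning from human feedback (RLHF), each comparison may come from a different person, while the goal is high total utility. We study this problem without assuming linear or concave utilities. An oblivious adversary picks utilities from the unit $s$-Hölder ball on $[0,1]^d$, the learner sees one logistic comparison per round, and regret is measured in utility. For fixed $s$ and $d$, sublinear regret is possible if and only if $s>1/3$. In that case the minimax regret is, up to logarithmic factors,
$$T^{\frac{s+d}{2s+d}}+T^{\frac{2\alpha}{3\alpha-1}},\qquad \alpha=\min\{3s,\,2s+1\}.$$
At $s=1/3$ there is a population in which every duel is a fair coin, although average utility is not constant.

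We extend the threshold to non-degenerate analytic feedback models with finitely many outcomes. Each has an odd *order* $q$, and regret $O(T^{1-c})$ for some $c>0$ is possible exactly when $s>1/q$. For $1/q<s\le1$ the rate above holds with $\alpha=qs$, and an efficient mirror descent algorithm attains it. A batch of $B$ duels has order $2\lceil B/2\rceil+1$. A Plackett–Luce top-$m$ ranking of $k$ items has the same order as $mk-m(m+1)/2$ duels.

## 1 Introduction

RLHF systems learn from comparisons, usually modeled by a sigmoid of a utility difference. If all users share one utility, the sigmoid can be inverted after averaging their answers. If they do not, the learner sees an average of sigmoids, which need not determine the average utility.

*Dueling in the Dark* (Anonymous) poses an online version of this problem, with an adversarial linear utility in every round. It considers single duels, batches of $B$ duels and top-$m$ rankings of $k$ items. It asks how learning depends on $m$ and $k$, and lists non-linear scores as its first open direction. We answer both questions for Hölder utilities, the standard nonparametric class. Our proofs use no result of that paper.

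**Limitations of Existing Work.** Lu et al. (2026) allow adversarial non-linear utilities but require concavity. Sharma et al. (2026) allow Lipschitz utilities and obtain regret $\tilde O(T^{(d+1)/(d+2)})$, but the utility is fixed over time. With numerical rewards, the benchmark rate for Hölder utilities is $T^{(s+d)/(2s+d)}$ (Kleinberg, 2004; Liu et al., 2021), which is sublinear for every $s>0$.

On finite action sets, heterogeneous comparisons can hide the best action (Gölz et al., 2025), and ranking feedback can force linear regret (Liu et al., 2026). Aiyer & Shao (2026) study how many repeated comparisons are needed to rank by average utility. These results do not say how much regularity on a continuous domain restores learnability, or at what rate.

### 1.1 Contributions

**Key Contribution.** We determine the minimax regret of one logistic duel per round for all fixed $s$ and $d$ (Cor. 5).

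| Smoothness | Minimax regret |
|---|---|
| $0<s\le 1/3$ | $\Theta(T)$ |
| $1/3<s\le1$ | $\tilde\Theta\big(T^{\frac{s+d}{2s+d}}+T^{\frac{6s}{9s-1}}\big)$ |
| $s\ge1$ | $\tilde\Theta\big(T^{\frac{s+d}{2s+d}}+T^{\frac{2s+1}{3s+1}}\big)$ |

**(1) Algorithmic Contribution.** We compare distant actions through chains of nearby ones and organize these chains in a tree (Thm. 2).

**(2) Performance Limit Analysis.** We show that signed mixtures of Hölder functions can reproduce the low moments of a sharp step. This gives the matching lower bound for $1/3<s\le 1$. Separate constructions handle $s>1$ and $s\le1/3$ (Thms. 3 and 4).

**Additional Contributions.**

1. For every feedback model in the class of Sec. 2.2, one integer $q$ determines the smoothness threshold, and also the minimax exponent when $s\le1$ (Cor. 6).
2. We compute $q$ exactly for batches and rankings (Thms. 7 and 8). A ranking has the order of a batch with one duel for each pair whose relative position it reveals.

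**Origins of the Techniques.** The exponent $1/3$ comes from summing cubed increments, as in Onsager's conjecture on turbulence (Eyink, 1994; Constantin et al., 1994). Eyink's multiscale example inspired Thm. 4. Gradinaru et al. (2005) relate roughness thresholds to quadrature rules in stochastic integration. We also borrow chaining (Cesa-Bianchi et al., 2017), high-order derivative kernels (Polyak & Tsybakov, 1990), moment matching (Lepski et al., 1999), barycentric spanners (Awerbuch & Kleinberg, 2008) and minimax exploration (Lattimore & Szepesvári, 2020).

## 2 Problem Setup

**Notation.** Let $\mathcal D=[0,1]^d$ with the sup norm, and let $\sigma(a)=1/(1+e^{-a})$. For $s>0$ put $\ell=\lceil s\rceil-1$. The class $\mathcal H^s$ contains the functions on $\mathcal D$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $1$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $1$. It is convex, symmetric and compact in the sup norm.

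We write $\|\mu\|$ for total variation norm and $[a^j]w$ for the $j$-th Taylor coefficient of $w$ at $0$. Tildes hide powers of $\log T$. These powers and all constants $c,C$ may depend on $s$, $d$ and the feedback model, which the learner knows. We assume throughout that $T$ is large.

### 2.1 Problem: Adversarial Hölder Preference Bandits

The adversary fixes $f_1,\dots,f_T\in\mathcal H^s$. In round $t$ the learner submits a query $\mathbf x_t=(x_t^1,\dots,x_t^k)\in\mathcal D^k$. It observes outcome $o$ with probability $\pi_o(f_t(\mathbf x_t))$, where $f_t$ is applied to each entry. Let $\bar f(\mathbf x)=\frac1k\sum_i f(x^i)$.

**Regret Objective.** The minimax regret is
$$R_T=\inf_{\text{learner}}\ \sup_{f_1,\dots,f_T}\ \max_{x\in\mathcal D}\ \mathbf E\sum_{t=1}^T\big(f_t(x)-\bar f_t(\mathbf x_t)\big).$$
Our rates are expressed through
$$\Phi_T(\alpha)=T^{\frac{s+d}{2s+d}}+T^{\frac{2\alpha}{3\alpha-1}}\quad(\alpha>1),\qquad \Phi_T(\alpha)=T\quad(\alpha\le1).$$

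Queries may repeat a point. This is only a convenience. Moving the copies apart by $T^{-2/\min\{s,1\}}$ changes the law of the observations by $O(1/T)$ in total variation, and the regret by $O(1)$.

### 2.2 Problem Setup: Feedback Models

A *feedback model* is a finite family of positive real-analytic functions $\pi_o$ on $\mathbb R^k$ that sum to one. We require that they are unchanged when a constant is added to all utilities, and that some $\pi_o$ has non-zero gradient at $0$. The main examples are:

- **Duel.** Here $k=2$, and $x^1$ wins with probability $\sigma(f(x^1)-f(x^2))$.
- **Batch.** Here $k=2B$, and the learner sees $B$ duels that are independent given $f$.
- **Top-$m$ ranking**, for $1\le m<k$. The learner sees $m$ items drawn successively without replacement, with weights $e^{f(x^i)}$.

### 2.3 Problem Setup: The Order of a Model

Consider queries that use only two points, whose utilities differ by $a$. The functions of $a$ that such a query can estimate without bias span the space
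$$\mathcal V=\operatorname{span}\{a\mapsto\pi_o(a\mathbf 1_S):\ o\text{ an outcome},\ S\subseteq\{1,\dots,k\}\}.$$
The **order** $q$ is the largest integer such that $v(a)=a+O(a^q)$ at $0$ for some $v\in\mathcal V$.

**Lemma 1 (Probes).** *The order is finite, odd and at least $3$. Fix $v$ attaining it. For any $x,y\in\mathcal D$, one query using only $x$ and $y$ yields a random variable $Y$ with $|Y|\le C_v$ and $\mathbf EY=v(f(x)-f(y))$, where $C_v$ is a constant.*

We call this query a *probe* of $(x,y)$. For a duel, $\mathcal V=\operatorname{span}\{1,\sigma\}$ and $q=3$, and $v$ is
$$\psi(a):=4\sigma(a)-2=a-a^3/12+\cdots.$$

## 3 Dueling Case: Algorithm and Performance Limits

We state the upper and lower bounds for general $q$, since Secs. 4 and 5 reuse them.

**Algorithm description.** Suppose $s\le1$. Cut a segment of length $r$ into $n$ pieces, probe a random piece, and multiply the result by $n$. This estimates the utility difference between the endpoints with bias $O(n(r/n)^{qs})$ and variance $O(n^2)$. The bias tends to zero when $qs>1$.

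Our algorithm, *Chain-MD*, runs entropic mirror descent on the leaves of the dyadic tree of $\mathcal D$. It usually plays a sampled leaf. Occasionally it probes the segment between two consecutive ancestors of that leaf. Long segments are probed rarely, because they may cross regions of low utility. The pseudocode is in App. B.1.

For $s>1$ we replace segments by curves of nearly optimal utility and extrapolate in the step size (App. B.2).

**Theorem 2 (Regret Upper Bound).** *For every feedback model of order $q$ and every $s>1/q$,*
$$R_T=\tilde O(\Phi_T(\alpha)),\qquad\alpha=\min\{qs,\ q-2+2s\}.$$
*For $s\le1$, Chain-MD attains this bound with $O(\log T)$ arithmetic operations per round.*

We do not claim computational efficiency for $s>1$.

**Theorem 3 (Regret Lower Bound).**

(a) *For every feedback model of order $q$ and every $s>0$, $R_T=\tilde\Omega(\Phi_T(qs))$.*

(b) *For one or two logistic duels per round and $s\ge1$, $R_T=\tilde\Omega(\Phi_T(2s+1))$.*

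For duels, the obstruction at the threshold is exact.

**Theorem 4 (An Invisible Preference).** *For $d=1$ there are a random function $f\in\mathcal H^{1/3}$ and a constant $c>0$ such that, for all $x,y\in[0,1]$,*
$$\mathbf E\,\sigma(f(x)-f(y))=\tfrac12,\qquad \mathbf E[f(x)-f(y)]=c\,(x-y).$$
*Consequently, one or two logistic duels per round give $R_T=\Theta(T)$ for all $s\le1/3$ and all $d$.*

**Corollary 5 (Minimax Regret of Duels).** *With one logistic duel per round, $R_T=o(T)$ if and only if $s>1/3$. In that case $R_T=\tilde\Theta(\Phi_T(\min\{3s,2s+1\}))$.*

**Remark 1 (The Price of Changing Preferences).** For Lipschitz utilities on an interval the rate is $T^{3/4}$, whereas a fixed utility allows $T^{2/3}$. For Lipschitz utilities with $d\ge2$, changing preferences do not affect the exponent.

## 4 Batched Feedback: Lowering the Threshold

Thms. 2 and 3(a) immediately give the following.

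**Corollary 6 (Threshold for Any Model).** *For a model of order $q$, regret $O(T^{1-c})$ for some $c>0$ is achievable if and only if $s>1/q$. For $0<s\le1$, $R_T=\tilde\Theta(\Phi_T(qs))$.*

By repeating one pair $B$ times, the learner can estimate any polynomial of degree $B$ in $\sigma(a)$. It can use this to cancel the first non-linear terms of the link.

**Theorem 7 (Order of a Batch).** *A batch of $B$ logistic duels has order $q=2\lceil B/2\rceil+1$.*

**Remark 2.** By Thms. 2–4, a second duel improves the exponent for no $s$ and $d$. A third moves the threshold from $1/3$ to $1/5$. The lower bounds allow the pairs in a batch to differ.

## 5 Ranking Feedback: The Worth of a Top-$m$ Ranking

A top-$m$ ranking of $k$ items reveals the relative position of
$$n(m,k)=mk-m(m+1)/2$$
pairs. These comparisons are strongly dependent. Nevertheless, they give the same order as that many independent duels.

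**Theorem 8 (Order of a Ranking).** *For $1\le m<k$, the Plackett–Luce top-$m$ ranking of $k$ items has order $q=2\lceil n(m,k)/2\rceil+1$.*

**Remark 3 (Dependence on $k$).** *Dueling in the Dark* states a rate for linear utilities that does not depend on $k$. For Hölder utilities the threshold is $\Theta(1/(mk))$, so $k$ matters even when only the winner is observed. For Lipschitz utilities on an interval, full rankings of two, three and four items give exponents $3/4$, $5/7$ and $7/10$. By Thm. 3(a), no fixed model reaches exponent $2/3$ at any finite smoothness.

## 6 Conclusion

Whether total utility can be learned at a polynomial rate from changing Hölder preferences is decided by the product $qs$ of the feedback order and the smoothness. We found the minimax exponent for one or two duels at every smoothness, and for all models of Sec. 2.2 when $s\le1$.

**Future Work.** For other models with $s>1$, our bounds are $\tilde\Omega(\Phi_T(qs))$ and $\tilde O(\Phi_T(q-2+2s))$. They agree when $d\ge s+1$, but not in general. For general models with $s\le1/q$, we prove only $R_T\ge T/\operatorname{polylog}T$, and linear regret remains open. We have not optimized the constants' dependence on $d$ or $k$.

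# Supplementary

Throughout, $K=\lceil2\log_2T\rceil$. Auxiliary results are collected in App. D.

## A Appendix for Sec. 2

*Proof of Lem. 1.* The sets $\{v\in\mathcal V:v(a)=a+O(a^j)\}$ are nested affine subspaces of a finite-dimensional space. If all were non-empty, they would have a common element. By analyticity it would equal $a$ on $\mathbb R$, but elements of $\mathcal V$ are bounded. So $q$ is finite.

Since $1\in\mathcal V$ and some gradient is non-zero, $q\ge2$. Shift invariance gives $\pi_o(-a\mathbf 1_S)=\pi_o(a\mathbf 1_{S^c})$, so $\mathcal V$ contains the odd part of each of its elements. Hence $q$ is odd.

Write $v(a)=\sum_{S,o}c_{S,o}\pi_o(a\mathbf 1_S)$. Draw $S$ uniformly, put $x$ in the positions of $S$ and $y$ elsewhere, observe $o$, and return $Y=2^kc_{S,o}$. ∎

## B Appendix for Sec. 3

In B.1–B.3, $\alpha>1$ is as in Thm. 2 and $\epsilon=\Phi_T(\alpha)/T$. A closed dyadic cube of level $j$ has side $r_j=2^{-j}$. Let $J$ be the largest level with $r_J^s\ge\epsilon$, and put $n_j=\lceil(r_j^\alpha/\epsilon)^{1/(\alpha-1)}\rceil$. Then $n_j\le2\sqrt T$, and
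$$n_j(r_j/n_j)^\alpha\le\epsilon,\qquad\sum_{j=0}^Jr_j^{s-d}n_j^2=\tilde O(T\epsilon^3).\tag{1}$$

To see the second bound, use $n_j^2\le2+2(r_j^\alpha/\epsilon)^{2/(\alpha-1)}$. Both resulting terms are multiples of powers of $r_j\in[\epsilon^{1/s},1]$, so they are largest at an endpoint. Since $\alpha\ge s$, each summand is $O(\epsilon^{-2/(\alpha-1)}+\epsilon^{1-d/s})$. Both of these powers are at most $T\epsilon^3$ by the choice of $\epsilon$.

### B.1 Chain-MD: Pseudocode and Proof of Thm. 2 for $s\le1$

**Algorithm 1 (Chain-MD).** Let $\gamma_j=\epsilon/(Jr_j^s)$ for $1\le j\le J$, and let $\eta=1/(T\epsilon)$. Let $p_1$ be uniform on the centers of the level-$J$ cubes. In round $t$:

1. Draw $z_t\sim p_t$. Select level $j$ with probability $\gamma_j$. With the remaining probability, play $(z_t,\dots,z_t)$, set $\hat L_t=0$ and go to step 4.
2. Let $Q$ be the level-$j$ cube containing $z_t$. Let $y_0,\dots,y_{n_j}$ be equally spaced from the center of its parent to its own center.
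3. Probe $(y_i,y_{i-1})$ for a uniform $i\in\{1,\dots,n_j\}$, obtaining $Y$. Set $\hat L_t(z)=\mathbf 1(z\in Q)\,n_j(C_v-Y)/(\gamma_jp_t(Q))$.
4. Set $p_{t+1}(z)\propto p_t(z)e^{-\eta\hat L_t(z)}$.

*Proof.* Write $\mathbf E_t$ for expectation given the past. We have $|v(a)-a|\le C|a|^q$ for $|a|\le 2$. Telescoping along the ancestors of $z$ and using (1) with $\alpha=qs$,
$$\mathbf E_t\hat L_t(z)=c_t-f_t(z)+O(J\epsilon),$$
where $c_t$ does not depend on $z$. There are $r_j^{-d}$ cubes at level $j$, so
$$\mathbf E_t\langle p_t,\hat L_t^2\rangle\le4C_v^2\sum_jr_j^{-d}n_j^2/\gamma_j=\tilde O(T\epsilon^2).$$
Since $\hat L_t\ge0$, the standard exponential-weights inequality gives
$$\mathbf E\sum_t\big(f_t(z)-\langle p_t,f_t\rangle\big)\le \frac{dJ}{\eta}+\eta T\,\tilde O(T\epsilon^2)+O(JT\epsilon)=\tilde O(T\epsilon).$$

A level-$j$ probe stays within distance $2r_j$ of $z_t$. Exploration therefore costs at most $\sum_j\gamma_j(2r_j)^s\le2\epsilon$ per round. Discretization costs at most $r_J^s\le2\epsilon$ per round.

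For the running time, store a multiplier and a subtree weight at each visited node. Sampling and updating then follow one path of length $J=O(\log T)$. ∎

### B.2 Key Lemmas for Thm. 2 with $s>1$

Here $\alpha=q-2+2s$. A *level-$j$ arc* is a $C^K$ map $\gamma$ from $[-1,1]$ into a level-$j$ cube, with $|\gamma^{(i)}|\le r_j\,i!\,2^{-i}$ for $1\le i\le K$.

**Lemma 9 (Estimation Along an Arc).** *For each level-$j$ arc $\gamma$, one probe on the arc gives an estimate bounded by $W_j:=CK^4n_j\ge 1$. For every $f\in\mathcal H^s$, its mean is within $\tilde O(\epsilon)$ of $f(\gamma(1))-f(\gamma(-1))$.*

*Proof.* Put $r=r_j$, $n=\ell Kn_j$ and $\phi=f\circ\gamma$. The function $\phi$ is $Cr$-Lipschitz.

**Polynomial approximation.** Let $P$ be the degree-$\ell$ Taylor polynomial of $f$ at the center of the cube. Derivatives of order $i\le\ell$ of $f-P$ are $O(r^{s-i})$ on the cube. By the chain rule, $(f-P)\circ\gamma$ has $s$-Hölder norm $O(r^s)$. Jackson's theorem approximates it in degree $n$ with error $O((r/n)^s)$.

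Replacing $\gamma$ by its Taylor polynomial of degree $K-1$ approximates $P\circ\gamma$ in degree $n$ with error $O(r2^{-K})$. After adding a linear function, we obtain a polynomial $A$ of degree at most $n$ with $A(\pm1)=\phi(\pm1)$ and
$$|\phi-A|\le\kappa:=C\big((r/n)^s+r2^{-K}\big)\le C'r/n.$$

Let $\tilde A(\theta)=A(\sin\theta)$. Bernstein's inequality gives $\|\tilde A''\|_\infty\le n\|\tilde A'\|_\infty$. So over a step of length $1/n$ from a maximizer of $|\tilde A'|$, the function $\tilde A$ changes by at least $\|\tilde A'\|_\infty/(2n)$. This change is also at most $Cr/n+2\kappa$. Hence $\|\tilde A'\|_\infty\le Cr$, and $|\tilde A'(\theta)|\le Cre^{n|\operatorname{Im}\theta|}$ for complex $\theta$.

**Moving the endpoints to infinity.** Write $\phi(\tanh\tau)=a(\tau)+g(\tau)$, where $a(\tau)=A(\tanh\tau)$. We have $\tanh\tau=\sin\theta(\tau)$ for $\theta(\tau)=\int_0^\tau\operatorname{sech}$. Also $|\operatorname{sech}\tau|\le2\operatorname{sech}(\operatorname{Re}\tau)$ when $|\operatorname{Im}\tau|\le1$. Therefore
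$$|a'(\tau)|\le Cre^{-|\operatorname{Re}\tau|}\quad(|\operatorname{Im}\tau|\le1/n),\qquad|g(\tau)|\le C\min\{\kappa,e^{-|\tau|}\}\quad(\tau\in\mathbb R).$$

**Extrapolation in the step size.** Let $\delta_ha(\tau)=a(\tau+h)-a(\tau)$, and define
$$G(h)=\int_{\mathbb R}v(\delta_ha+\delta_hg)\,d\tau,$$
$$G_0(h)=\int_{\mathbb R}\Big(v(\delta_ha(\tau))+g(\tau)\big[v'(a(\tau)-a(\tau-h))-v'(\delta_ha(\tau))\big]\Big)d\tau.$$
Take $h_0=c/n$ with $c$ small. Then $G_0$ is holomorphic and bounded by $C$ for $|h|\le2h_0$. Since $v'(0)=1$ and $v''(0)=0$,
$$G_0'(0)=\int a'=\phi(1)-\phi(-1).$$

For real $|h|\le h_0$, a change of variables gives $G_0(h)=\int\big(v(\delta_ha)+v'(\delta_ha)\delta_hg\big)$. We have $|v''(u)|\le C|u|^{q-2}$ on bounded sets, and $|\delta_ha|+|\delta_hg|\le Cr/n$. Taylor's theorem yields
$$|G(h)-G_0(h)|\le C(r/n)^{q-2}\int g^2\le C\big(K(r/n)^\alpha+2^{-K}\big).$$
Restricting the integral in $G$ to $|\tau|\le K$ changes it by $O(2^{-K})$.

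Take $\nu_1$ from Lem. 15. Draw $\lambda\sim|\nu_1|/\|\nu_1\|$, and draw $\tau$ uniformly from $[-K,K]$. Probe the pair $\big(\gamma(\tanh(\tau+h_0\lambda)),\gamma(\tanh\tau)\big)$. Multiply the result by $2K\|\nu_1\|/h_0$ and by the sign of $\nu_1$ at $\lambda$.

This estimate is $O(nK^3)$. By Lem. 15 applied to $G_0$, its bias is at most $CnK^3((r/n)^\alpha+2^{-K})$, which is $\tilde O(\epsilon)$ by (1). ∎

**Lemma 10 (Paths in a Sublevel Set).** *Let $Q$ be a level-$j$ cube and $Z=\{x\in Q:P(x)\le0\}$, where $P$ is a polynomial of degree at most $\ell$. Then $Z$ has $O(K^d)$ components. Any two points of one component are joined by a chain of $O(K^d)$ level-$j$ arcs inside $Z$.*

*Proof.* Rescale $Q$ to the unit cube. Split $Z$ according to which of its defining inequalities are strict, and apply Lem. 17 with smoothness $K+1$ to each part. The charts and their derivatives up to order $K$ extend to closed cubes.

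Their images are $O(K^d)$ compact connected sets with union $Z$. Each component is therefore a union of images whose intersection graph is connected. Within one image, join two points by the image of a segment.

Cut this segment into $d$ pieces $t\mapsto x+tu$, $|t|\le1$, with $\|u\|_1\le1/2$. Along each piece, the $i$-th derivative of the chart is at most $i!\|u\|_1^i\le i!2^{-i}$. ∎

**Lemma 11 (Exploration Adapted to a Guess).** *There is $\Lambda=\tilde O(1)$, with $\Lambda\ge1$, such that the following holds. For each $F\in\mathcal H^s$, with $\Delta=\max F-F$, there are a point $x_0$, a random query $\mathbf x$ and estimates $\hat f(z)$, $z\in\mathcal D$, computed from that query. They satisfy $\mathbf E\bar\Delta(\mathbf x)\le C\epsilon$. For every true utility $f\in\mathcal H^s$,*
$$\big|\mathbf E\hat f(z)-(f(z)-f(x_0))\big|\le b_F(z):=\tfrac12\Delta(z)+\Lambda\epsilon,$$
*and both $|\hat f(z)|$ and $\mathbf E\hat f(z)^2$ are at most $\Lambda T\epsilon^2$.*

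*Proof.* On a level-$j$ cube $Q$, each $f\in\mathcal H^s$ is within $c_0r_j^s$ of its Taylor polynomial $P_{f,Q}$. For a large constant $A$ and $j\le J$, set
$$Z_Q=\{x\in Q:\max F-P_{F,Q}(x)\le Ar_j^s\}.$$
Then $\Delta\le(A+c_0)r_j^s$ on $Z_Q$, and $\Delta>(A-c_0)r_j^s$ on $Q\setminus Z_Q$. For large $A$ it follows that $Z_{\mathcal D}=\mathcal D$, and that $Z_{Q'}\subseteq Z_Q$ for every child $Q'$ of $Q$.

**A network of arcs.** Mark one point in each component of each $Z_Q$. Let $x_0$ be the mark of the root.

In each non-empty $Z_Q$, choose $O(1)$ points $y_i$ whose evaluation functionals on polynomials of degree at most $\ell$ form a maximum-volume basis for the span of all evaluations on $Z_Q$. By Cramer's rule, each $z\in Z_Q$ has coefficients $|c_i|\le1$ with $P(z)=\sum_ic_iP(y_i)$ for all such $P$. In particular $\sum_ic_i=1$, and
$$\Big|f(z)-\sum_ic_if(y_i)\Big|\le C_1r_j^s,$$
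where $C_1$ does not depend on $A$.

Using Lem. 10, join each $y_i$, and each mark of a child of $Q$, to the mark of its component in $Z_Q$. This uses $\tilde O(1)$ arcs per cube.

Given $z$, take a deepest cube $Q$ with $z\in Z_Q$, and let $j$ be its level. If $j=J$, then $C_1r_j^s=O(\epsilon)$. Otherwise $\Delta(z)>(A-c_0)2^{-s}r_j^s\ge2C_1r_j^s$. Following the chains from the $y_i$ to $x_0$ gives
$$\Big|f(z)-f(x_0)-\sum_ec_e(z)D_e(f)\Big|\le\tfrac12\Delta(z)+O(\epsilon),\qquad\sum_e|c_e(z)|=\tilde O(1),$$
where $D_e(f)$ is the increment of $f$ along arc $e$.

**Sampling.** Let $r_e,W_e$ be the values of $r_j,W_j$ at the level of $e$. Put $V=\epsilon^{-1}\sum_eW_e^2r_e^s$, which is $\tilde O(T\epsilon^2)$ by (1).

Select arc $e$ with probability $\rho_e=W_e^2/V$. Since $r_e^s\ge\epsilon$, these probabilities sum to at most one. Obtain the estimate $\hat D_e$ of Lem. 9 and set $\hat f(z)=c_e(z)\hat D_e/\rho_e$. With the remaining probability, play $k$ copies of a maximizer of $F$ and set $\hat f=0$.

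The expected gap is at most $C\sum_e\rho_er_e^s=C\epsilon$. The bias bound follows from Lem. 9. Finally, $|\hat f(z)|\le V\max_e|c_e(z)|$ and $\mathbf E\hat f(z)^2\le V\sum_ec_e(z)^2$. ∎

### B.3 Regret Analysis: Proof of Thm. 2 for $s>1$

Let $p$ be a distribution on the grid $\mathcal Z\subset\mathcal D$ of mesh $1/T$. Write $\mathbf E_F$ for expectation under the procedure of Lem. 11 with guess $F$, and define
$$U(F,f)=\langle p,f+2b_F\rangle-\mathbf E_F\bar f(\mathbf x).$$
This is affine and $2$-Lipschitz in $f$. Since $F+2b_F=\max F+2\Lambda\epsilon$, we have $U(F,F)=\tilde O(\epsilon)$.

Let $\mathcal N$ be a finite $\epsilon$-net of $\mathcal H^s$. Then $\max_f\min_{F\in\mathcal N}U(F,f)\le\tilde O(\epsilon)$. Since $\mathcal H^s$ is convex and compact, the minimax theorem gives a distribution $\lambda_p$ on $\mathcal N$ with
$$\mathbf E_{F\sim\lambda_p}U(F,f)\le\tilde O(\epsilon)\quad\text{for all }f\in\mathcal H^s.$$

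Start with $p_1$ uniform. In round $t$, draw $F_t\sim\lambda_{p_t}$ and run its procedure. Set $g_t=\hat f_t+b_{F_t}$ and $p_{t+1}\propto p_te^{\eta g_t}$, where $\eta=1/(3\Lambda T\epsilon)$. Since $T\epsilon^2\ge1$, we have $\eta|g_t|\le1$. Exponential weights therefore gives, for each $z\in\mathcal Z$,
$$\mathbf E\sum_t\big(g_t(z)-\langle p_t,g_t\rangle\big)\le\frac{\ln|\mathcal Z|}\eta+\eta\,\mathbf E\sum_t\langle p_t,g_t^2\rangle=\tilde O(T\epsilon).$$

Given the past and $F_t$, Lem. 11 shows that $g_t(z)-\langle p_t,g_t\rangle$ has mean at least
$$f_t(z)-\langle p_t,f_t+2b_{F_t}\rangle=f_t(z)-\mathbf E_{F_t}\bar f_t(\mathbf x_t)-U(F_t,f_t).$$
Summing over $t$ bounds the regret against $z$ by $\tilde O(T\epsilon)$. Discretization adds $O(1)$. ∎

### B.4 Lower Bounds: Proof of Thm. 3

All outcome probabilities are bounded below on $[-1,1]^k$. So the KL divergence between two outcome laws is at most $C$ times their squared Euclidean distance.

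**The term $T^{(s+d)/(2s+d)}$.** This is the usual hidden-bump argument. Split $\mathcal D$ into $n^d$ cells, where $n=\lceil T^{1/(2s+d)}\rceil$. Under $f\equiv0$, the interior of some cell is visited in at most $kT/n^d$ rounds in expectation.

Put a non-negative bump in $\mathcal H^s$ of height $cn^{-s}$ in that cell. The KL divergence between the two laws of the history is $O(c^2Tn^{-2s-d})=O(c^2)$. For small $c$, Pinsker's inequality shows that the bump is missed in at least $T/2$ rounds in expectation. The regret is $\Omega(Tn^{-s})$.

For the other term we use functions of the first coordinate only, so assume $d=1$. Let $I=[1/3,2/3]$. A *ramp* is a function $M:[0,1]\to[0,1]$ equal to $0$ left of $I$ and to $1$ right of $I$.

**Lemma 12 (From Moments to Regret).** *Let $\mu_1,\dots,\mu_q$ be signed measures on $\mathcal H^s$ with $\|\mu_j\|\le\Gamma$, such that $M=\int g\,d\mu_1(g)$ is a ramp. Suppose that*
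$$\mathcal J_o(\mathbf x):=\sum_{j=1}^q\int[a^j]\,\pi_o(a\,g(\mathbf x))\,d\mu_j(g)$$
*is uniformly $O(1/N)$, and is zero whenever $\mathbf x$ has no point in $I$. Then $R_T=\tilde\Omega(\min\{T/\Gamma,\ N^2\Gamma^2\})$.*

*Proof.* Fix $h\le1$ such that every $\pi_o$ is holomorphic near the closed polydisc of radius $2h$. Put $\xi=c/(\Gamma K^{2q})$. With $\nu_j$ from Lem. 15, let $\mu$ be the image of $\xi\sum_jh^{-j}\nu_j\otimes\mu_j$ under $(\lambda,g)\mapsto h\lambda g$. For small $c$ we have $\|\mu\|\le1/4$, and
$$\mu(\mathcal H^s)=0,\qquad\int f\,d\mu=\xi M,\qquad\int\pi_o(f(\mathbf x))\,d\mu=\xi \mathcal J_o(\mathbf x)+O(T^{-2}).$$

Let $f_0(x)=-c'x(1-x)\in\mathcal H^s$, with $c'>0$. Let $\bar\mu$ be the sum of $|\mu|$ and its image under $f\mapsto-f$. Then
$$P_\pm=(1-2\|\mu\|)\,\delta_{f_0}+\bar\mu\pm\mu$$
are probability measures, with mean utilities $(1-2\|\mu\|)f_0\pm\xi M$.

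Draw the $f_t$ independently from $P_+$, or independently from $P_-$. Let $R_+$ be the expected regret against $x=1$ in the first case, and $R_-$ that against $x=0$ in the second. The gap of a point $x$ is at least $\xi(1-M(x))$ under $P_+$ and at least $\xi M(x)$ under $P_-$. Hence
$$R_++R_-\ge\xi T(1-\mathrm{TV}),$$
where TV is the total variation distance between the two laws of the history.

Every point of $I$ has gap at least a constant. So under $P_+$ the expected number of rounds that visit $I$ is $O(R_+)$. By the chain rule, the KL divergence between the histories is at most $C(\xi/N)^2R_++O(T^{-3})$. Thus either $R_+=\Omega(N^2/\xi^2)$ or $\mathrm{TV}\le1/2$. ∎

**Proof of (a).** By the definition of $q$, the monomial $a$ is not in the image of $\mathcal V$ modulo $a^{q+1}$. A separating linear functional gives numbers $c_1=1,c_2,\dots,c_q$ with
$$\sum_{j=1}^qc_j[a^j]w=0\quad\text{for all }w\in\mathcal V.\tag{2}$$
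There is no constant term because $1\in\mathcal V$.

Let $N\ge10$, and fix a smooth probability density $\varphi$ supported in $[0,1]$. Let $H$ be the $2\pi$-periodic indicator of $[0,2]$, convolved with $N\varphi(N\cdot)$. On $[-1,1]$, it is $0$ left of $0$ and $1$ right of $1/N$. Let $Z$ have a fixed smooth density supported in $[0.4,0.5]$.

We claim that for each $j\le q$ there is a signed measure $\mu_j'$ on $\mathcal H^s$ such that, for all $x_1,\dots,x_j$,
$$\int\prod_{i=1}^jg(x_i)\,d\mu_j'=\mathbf E\prod_{i=1}^jH(x_i-Z),\qquad\|\mu_j'\|\le CN^{(js-1)_+}\log^jN.\tag{3}$$

To prove this, expand the expectation as
$$\sum_{n\in\mathbb Z^j}\zeta(n_1+\dots+n_j)\prod_i\hat H(n_i)e^{\mathrm in_ix_i},\qquad \zeta(n)=\mathbf Ee^{-\mathrm inZ}.$$
The sequence $\zeta$ is absolutely summable. Sines and cosines of frequency $n$ lie in $C(1+|n|)^s\mathcal H^s$, and
$$b_n:=(1+|n|)^s|\hat H(n)|\le C(1+|n|)^{s-1}(1+|n|/N)^{-s-1}.$$
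Taking real parts writes the expectation as a combination of products $\prod_ig_i(x_i)$ with $g_i\in\mathcal H^s$. The absolute coefficients sum to at most $C\|b^{*j}\|_\infty$, where $b^{*j}$ is the $j$-fold convolution.

For $j=1$ this is $O(N^{(s-1)_+})$. For $j\ge2$, put $p=j/(j-1)$, so that $(s-1)p+1=(js-1)/(j-1)$. Young's inequality gives
$$\|b^{*j}\|_\infty\le\Big(\sum_nb_n^p\Big)^{j-1}\le CN^{(js-1)_+}\log^{j-1}N.$$
The expectation is symmetric in the $x_i$, so we may symmetrize each product and apply Lem. 16. This proves (3).

Set $\mu_j=c_j\mu_j'$. The mean of $\mu_1$ is the ramp $\mathbf EH(\cdot-Z)$. Since $[a^j]\pi_o(au)$ is a homogeneous polynomial of degree $j$ in $u$, (3) gives
$$\mathcal J_o(\mathbf x)=\mathbf E\sum_jc_j[a^j]\,\pi_o\big(aH(x^1-Z),\dots,aH(x^k-Z)\big).$$
If no $x^i$ lies in $(Z,Z+1/N)$, all these values of $H$ are $0$ or $1$, and the sum vanishes by (2). The remaining event has probability $O(1/N)$, and it is impossible if $\mathbf x$ avoids $I$.

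Put $\alpha=\max\{qs,1\}$. Lem. 12 with $N=T^{1/(3\alpha-1)}$ and $\Gamma=CN^{\alpha-1}\log^qN$ gives $R_T=\tilde\Omega(T^{2\alpha/(3\alpha-1)})$. ∎

**Proof of (b).** Write $\delta g=g(x)-g(y)$. Each outcome probability is a product of at most two factors $\frac12\pm\frac14\psi(a\,\delta g)$. Its odd part in $a$ is thus a linear combination of the terms $\psi(a\,\delta g)$. Take all measures except $\mu_1,\mu_3$ to be zero. Then $\mathcal J_o$ is a fixed linear combination, over the queried pairs, of
$$\int\delta g\,d\mu_1-\frac1{12}\int(\delta g)^3d\mu_3.\tag{4}$$

Fix a smooth ramp $M$, and let $\mu_1$ be a multiple of a point mass with $\int g\,d\mu_1=M$. Let $\chi$ be smooth, even and supported in $[-1,1]$, with $\chi(0)=1$. Write $\chi(u)=\int\hat\chi(\omega)\cos(\omega u)\,d\omega$. Then
$$\delta M\,\big(1-\chi(N(x-y))\big)=\frac12\int\hat\chi(\omega)\,\delta M\,\Big[\big(\delta\cos(N\omega\,\cdot)\big)^2+\big(\delta\sin(N\omega\,\cdot)\big)^2\Big]d\omega.$$
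By Lem. 16 and the rapid decay of $\hat\chi$, this equals $\frac1{12}\int(\delta g)^3d\mu_3$ for a measure $\mu_3$ on $\mathcal H^s$ with $\|\mu_3\|=O(N^{2s})$.

Now (4) equals $\delta M\cdot\chi(N(x-y))$. This is $O(1/N)$, and for $N>3$ it vanishes unless $x$ or $y$ lies in $I$. Apply Lem. 12 with $\Gamma=CN^{2s}$ and $N=T^{1/(6s+2)}$. ∎

### B.5 An Invisible Preference: Proof of Thm. 4

For a stationary random function $f$ on $\mathbb R$, put $\Psi_f(r)=\mathbf E\psi(f(r)-f(0))$. This is odd in $r$, and $\Psi_{-f}=-\Psi_f$. We first construct a stationary $g$ with $\Psi_g'(0)<0$, so that duels report a slope that the mean utility does not have. We then cancel all remaining terms exactly.

**Step 1: A skewed random function.** Take a unit-rate Poisson process on $\mathbb R$, and keep the points that have no other point within distance $1$. For $b\in C_c^\infty(0,1)$, put $G(x)=\sum_{p\text{ kept}}b(x-p)$.

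The summands have disjoint supports, so each derivative of $G$ is bounded by a deterministic constant. The function $G$ is stationary, and $G(0),G(r)$ are independent for $|r|\ge3$. Thus $S(r)=\mathbf E(G(r)-G(0))^3$ is smooth, odd, $O(|r|^3)$, and zero for $|r|\ge3$.

We can choose $b$ so that
$$I_b:=\int_0^3S(r)r^{-2}dr>0.$$
Indeed, let $b$ run through mollifications of $(3/4-x)\mathbf 1_{[1/4,3/4]}(x)$. Then $G'\ge-1$, so $S(r)\ge-r^3$ for $r>0$. The limiting function has upward jumps of size $1/2$ at positive intensity, so its third moment is at least $cr$ for small $r>0$. Fatou's lemma gives $I_b\to\infty$.

**Step 2: A false slope.** Let $G_j$ be independent copies of $G$, and let $U$ be uniform on $[0,1]$ and independent of them. Set
$$g(x)=\sum_{j\ge0}\lambda_j^{-1/3}G_j(\lambda_jx),\qquad\lambda_j=2^{j+U}.$$
We have $\sum_j\lambda_j^{-1/3}\min\{1,\lambda_jr\}\le Cr^{1/3}$. Scaling $b$ down therefore ensures $g|_{[0,1]}\in\mathcal H^{1/3}$.

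Given $U$, the increments of the summands are independent and centered, so their third moments add. Averaging over $U$,
$$\mathbf E(g(r)-g(0))^3=\frac1{\ln2}\int_1^\infty\frac{S(\lambda r)}{\lambda^2}d\lambda=\frac r{\ln2}\Big(I_b-\int_0^r\frac{S(u)}{u^2}du\Big).$$
This is a smooth function of $r$.

Let $\psi_5(u)=\psi(u)-u+u^3/12$. Fix $U$ and $r_0\in(0,2]$. For $r\in(r_0/2,2r_0)$, the summands with $\lambda_j\ge6/r_0$ have increments whose law does not depend on $r$. So $g(r)-g(0)$ has the law of $X(r)+Y$, where $X$ collects the other summands and $Y$ is independent of $X$ and does not depend on $r$. Geometric sums give
$$|X|+|Y|\le Cr_0^{1/3},\qquad|X'|\le Cr_0^{-2/3},\qquad|X''|\le Cr_0^{-5/3}.$$
Since $|\psi_5^{(i)}(u)|\le C|u|^{5-i}$, the $i$-th derivative of $\mathbf E\psi_5(g(r)-g(0))$ is $O(|r|^{5/3-i})$ for $i=0,1,2$.

Thus $\Psi_g$ belongs to the Sobolev space $W^{2,2}(-2,2)$, and
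$$\Psi_g'(0)=-c_*,\qquad c_*=I_b/(12\ln2)>0.$$

**Step 3: Exact cancellation.** Let $\mathcal X$ be the Banach space of sine series with norm $\|\sum_nc_n\sin nr\|=\sum_nn^{5/4}|c_n|$. Multiply $\Psi_g+c_*\psi$ by a smooth even cutoff that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Let $R$ be the $2\pi$-periodic extension of the product. Then $R''\in L^2$, so $R\in\mathcal X$ by Cauchy–Schwarz. Also $R'(0)=0$.

For $n\ge2$ put $n_1=\lfloor n/2\rfloor$, $n_2=\lceil n/2\rceil$ and $a_n=an^{-1/3}$, where $a>0$ is small. With independent uniform phases $U_1,U_2$, let
$$w_n(x)=a_n\big[\cos(n_1x+U_1)+\cos(n_2x+U_2)+\sin(nx+U_1+U_2)\big].$$
This function is stationary, and it lies in $\mathcal H^{1/3}$ for small $a$.

The three phases are pairwise independent. Hence only the fully mixed term contributes to the third moment of an increment:
$$\mathbf E(w_n(r)-w_n(0))^3=-12a_n^3\sin\tfrac{n_1r}2\sin\tfrac{n_2r}2\sin\tfrac{nr}2=3a_n^3(\sin nr-\sin n_1r-\sin n_2r).$$
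For odd $i\ge5$, the $i$-th moment is a sine polynomial of degree at most $in$, with absolute coefficient sum at most $(6a_n)^i$. Summing the Taylor series of $\psi$,
$$\sin nr+4a_n^{-3}\Psi_{w_n}(r)=\sin n_1r+\sin n_2r+E_n(r),\qquad\|E_n\|\le Ca^2n^{5/4}.$$

Define an operator $\mathsf A$ on $\mathcal X$ that sends $\sin r$ to $0$, and sends $\sin nr$ to this function for $n\ge2$. Since $n_1^{5/4}+n_2^{5/4}\le(2/3)^{1/4}n^{5/4}$, we have $\|\mathsf A\|<1$ for small $a$. Writing $(\mathrm{Id}-\mathsf A)^{-1}R=\sum_nc_n\sin nr$, we obtain
$$R=c_1\sin r-\sum_{n\ge2}4a^{-3}nc_n\Psi_{w_n},\qquad\sum_nn|c_n|<\infty.$$
The derivative at $0$ is a continuous functional on $\mathcal X$. It vanishes on $R$ and on every $\Psi_{w_n}$. Hence $c_1=0$, and
$$\Psi_g+c_*\psi+\sum_{n\ge2}4a^{-3}nc_n\Psi_{w_n}=0\quad\text{on }[-1,1].$$

**Step 4: The population.** Let $f$ be $g$, the function $x\mapsto x$, or $\operatorname{sign}(c_n)w_n$, with probabilities proportional to $1$, $c_*$ and $4a^{-3}n|c_n|$ respectively. The last identity says that $\mathbf E\psi(f(x)-f(y))=0$. All components other than $x\mapsto x$ are stationary, so $\mathbf E[f(x)-f(y)]=c(x-y)$ with $c>0$.

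For one or two duels, the odd part of each outcome probability has mean zero. So independent draws of $f$ and of $-f$ produce the same law of observations. The gaps of $x$ in these two environments are $c(1-x)$ and $cx$. One of them therefore forces regret at least $cT/2$.

Finally, $\mathcal H^{1/3}\subseteq\mathcal H^s$ for $s\le1/3$, and for $d>1$ we use functions of the first coordinate. ∎

## C Appendix for Secs. 4 and 5

Put $u=e^a-1$. For a batch, let $\mathcal L$ consist of $B$ copies of $2$. For a ranking, let $\mathcal L=\{k-m+1,\dots,k\}$. List the fractions $i/l$, for $l\in\mathcal L$ and $0<i<l$, with multiplicity as $x_1,\dots,x_n$. Then $n=B$ or $n=n(m,k)$ respectively. Let $D(u)=\prod_i(1+x_iu)$.

**Lemma 13 (Observable Functions).** *In both models, $\mathcal V=\{P(u)/D(u):\deg P\le n\}$.*

*Proof.* For a batch, $\mathcal V$ consists of the polynomials of degree at most $B$ in $\sigma(a)=(1+u)/(2+u)$. This is the claim.

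For a ranking, let the state $(i,l)$ mean that $l$ items remain, of which $i$ have weight $e^a$ and the others have weight $1$. Call $i/l$ its ratio. An outcome follows a path of states through the levels $l=k,\dots,k-m+1$.

A state with ratio $0$ or $1$ contributes a constant factor to the outcome's probability. A state with ratio $x\in(0,1)$ contributes a constant times $1/(1+xu)$ or $(1+u)/(1+xu)$. This proves the inclusion $\subseteq$.

The product of these factors along any shorter path with levels in $\mathcal L$ also belongs to $\mathcal V$. Indeed, deleting $k-l$ prescribed items from a Plackett–Luce ranking leaves a Plackett–Luce ranking of the others. Its first $m-(k-l)$ positions are determined by the observed outcome.

We claim that if such a path has $e$ states of ratio $x\in(0,1)$, then $(1+xu)^{-e}\in\mathcal V$. Use induction on the length of the path. After shortening it, we may assume that both ends have ratio $x$.

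The path's product is bounded at infinity and has a pole of order exactly $e$ at $-1/x$. Every other non-constant term in its partial fraction expansion is supplied by a proper subpath, and so lies in $\mathcal V$ by induction. Since $1\in\mathcal V$, the claim follows.

All states of a given ratio lie on one path. So $\mathcal V$ contains every partial fraction with denominator dividing $D$, which proves $\supseteq$. ∎

**Lemma 14 (A Non-Vanishing Integral).** *Let $F_l(x)=\prod_{i=1}^{l-1}(1-lx/i)$. For every non-empty finite multiset $\mathcal L$ of integers $l\ge2$, we have $\int_0^{1/2}\prod_{l\in\mathcal L}F_l>0$.*

*Proof.* The function $F_l$ decreases from $1$ to $0$ on $[0,1/l]$, and
$$F_l\big(\tfrac1{2l}\big)=4^{1-l}\binom{2l-2}{l-1}\ge\frac1{2\sqrt{l-1}}.$$
Euler's reflection formula gives $F_l(y/l)=\pi^{-1}\sin(\pi y)\,\mathrm B(y,l-y)$. The beta factor decreases on $(0,l/2]$, by log-convexity and symmetry. Hence $|F_l|\le1/(\pi(l-1))$ on $[1/l,1/2]$.

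Let $k$ be the largest element of $\mathcal L$. Let $R$ be the product with one factor $F_k$ removed, and put $R_0=R(1/(2k))>0$. The bounds above show that:

- $R\ge R_0$ on $[0,1/(2k)]$;
- $R\ge0$ on $[0,1/k]$;
- $|R|\le R_0$ on $[1/(2k),1/2]$.

The integral is therefore at least
$$\frac{R_0}k\Big[\frac1{4\sqrt{k-1}}-\frac1\pi\int_1^{k/2}\mathrm B(y,k-y)\,dy\Big].$$
The last integral is $0$ for $k=2$, and at most $1/(k-1)$ for $k=3,4$. For $k\ge5$ it is at most $3/(2(k-1))$, because $\mathrm B(2,k-2)=1/((k-1)(k-2))$. The bracket is positive in each case. ∎

**Proof of Thms. 7 and 8.** Let $\omega(x)=\prod_i(x_i-x)$, a positive multiple of $\prod_{l\in\mathcal L}F_l(x)$. The polynomial $D(u)-u^n\omega(x)$ is divisible by $1+xu$, and the quotient has degree less than $n$ in $u$. By Lem. 13,
$$a=\int_0^1\frac{u\,dx}{1+xu}=v(a)+\frac{u^{n+1}}{D(u)}\int_0^1\frac{\omega(x)}{1+xu}\,dx$$
for some $v\in\mathcal V$.

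A non-zero element of $\mathcal V$ vanishes to order at most $n$ at $0$. So this $v$ is the only element with error $O(a^{n+1})$, and
$$q=n+1+\min\Big\{i\ge0:\int_0^1x^i\omega(x)\,dx\ne0\Big\}.$$

Note that $\omega(1-x)=(-1)^n\omega(x)$. If $n$ is even, then $\int_0^1\omega=2\int_0^{1/2}\omega>0$ by Lem. 14, so $q=n+1$.

If $n$ is odd, then $\int_0^1\omega=0$. However, $\int_0^1(1-2x)\omega=2\int_0^{1/2}F_2\,\omega>0$ by Lem. 14, so $q=n+2$. In both cases $q=2\lceil n/2\rceil+1$. ∎

## D Some Useful Results

We use the classical inequalities of Markov, Bernstein and Jackson; see DeVore & Lorentz (1993).

**Lemma 15 (Extracting a Taylor Coefficient).** *For $1\le j\le K$ there is a signed measure $\nu_j$ on $[-1,1]$ with $\|\nu_j\|\le K^{2j}$ and $\int\lambda^id\nu_j=\mathbf 1(i=j)$ for $0\le i\le K$. If $G$ is holomorphic and bounded by $M$ on $|z|\le2h$, then*
$$\Big|h^{-j}\int G(h\lambda)\,d\nu_j-[z^j]G\Big|\le Mh^{-j}K^{2j}2^{-K}.$$

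*Proof.* On polynomials of degree at most $K$, with the sup norm on $[-1,1]$, the $j$-th coefficient is a functional of norm at most $K^{2j}$ by Markov's inequality. The Hahn–Banach and Riesz theorems give $\nu_j$. By Cauchy's estimates, the Taylor tail of $G$ beyond degree $K$ is at most $M2^{-K}$ on $|z|\le h$. ∎

**Lemma 16 (Polarization).** *For $g_1,\dots,g_j\in\mathcal H^s$ there is a signed measure $\mu$ on $\mathcal H^s$, with $\|\mu\|\le j^j/j!$, such that*
$$\int\prod_ig(x_i)\,d\mu(g)=\frac1{j!}\sum_{\tau\in S_j}\prod_ig_{\tau(i)}(x_i).$$
*In particular, $\int(g(x)-g(y))^jd\mu=\prod_i(g_i(x)-g_i(y))$.*

*Proof.* For each $e\in\{\pm1\}^j$, put mass $e_1\cdots e_j\,j^j/(2^jj!)$ at $j^{-1}\sum_ie_ig_i$, and expand. ∎

**Lemma 17 (Binyamini & Novikov, 2019, Thm. 1).** *Let $X\subseteq[0,1]^d$ have dimension $d'$ and be defined by conditions $P_i=0$ or $P_i<0$, where the degrees of the polynomials $P_i$ sum to $\beta$. For every integer $r\ge1$, the set $X$ is covered by the images of at most $C(d,\beta)\,r^{d'}$ maps $\phi:(0,1)^{d'}\to X$ of class $C^r$. These satisfy $|\partial^\iota\phi|\le\iota!$ for every multi-index $\iota$ with $|\iota|\le r$.*
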